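# The Cost of Keeping the Eigenvectors of an M-Estimator of Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinkage M-estimator keeps the eigenvectors of an affine equivariant scatter estimator and moves its eigenvalues linearly toward their mean. We ask how much can be gained by allowing any affine equivariant estimator and any data-dependent rule for the eigenvalues. We consider $n$ real centered elliptical observations in dimension $p\to\infty$, with $p<n=O(p)$, and shape matrices of bounded spectral norm and sphericity at most $1+\delta_0$. Regret is the excess mean squared error per dimension over oracle linear shrinkage of a Gaussian sample covariance matrix. If $n-p\to\infty$, the minimax regret of the whole class is
$$(1+o(1))\Big(\frac{\delta_0}{\delta_0+p/n}\Big)^2\frac{2}{n-p},$$
and the regularized Tyler estimator of Ollila, Palomar and Pascal attains it. The lower bound holds at each fixed compound Gaussian law whose log-texture has finite Fisher information, such as a $t$-distribution. If $n-p$ is fixed, the minimax regret stays bounded away from zero, although an estimator outside the class has regret $O(1/p)$. In that case we also find the exact constant for linear rules and a corrected tuning that attains it.

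**Index Terms.** M-estimators, shrinkage, affine equivariance, minimax lower bounds, elliptical distributions.

## I. Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$, $n>p$, be drawn from a centered elliptical distribution. For heavy-tailed data, Ollila, Palomar and Pascal [1] proposed to compute an M-estimator of scatter $\hat\Sigma$ [2], [3] and then shrink it linearly as in [4]:
$$\hat\Sigma_\beta=\beta\hat\Sigma+(1-\beta)\frac{\operatorname{tr}\hat\Sigma}{p}I. \tag{1}$$
They choose $\beta$ to minimize the mean squared error (MSE) of a one-step proxy for $\hat\Sigma$.

One could try to improve (1) with a better weight function, a better $\beta$, or nonlinear shrinkage [5], [6]. All of these keep the eigenvectors of an affine equivariant estimator. We show that, for $n=O(p)$ and shape matrices of bounded norm, this alone forces a worst-case regret of order $1/(n-p)$. When $n-p\to\infty$ we obtain the exact constant, and none of these changes improves on the Tyler version of (1) in the minimax sense. When $n-p$ is fixed, the tuning of [1] can be improved, but the regret cannot be removed.

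Earlier work describes the unshrunk estimators. For fixed $p$, Tyler's estimator minimizes the maximal asymptotic variance [3], and its distance to the sample covariance matrix (SCM) of the underlying Gaussian vectors was studied in [7]. For $n=p$, affine equivariant scatter statistics reduce to multiples of the SCM [8]. Tyler's estimator is close to a Gaussian SCM when $p/n$ tends to a limit in $(0,1)$ [9], [10], and it has the optimal error rate once $n/p$ exceeds a large constant [11]. To our knowledge, no earlier lower bound separates all eigenvalue modifications of equivariant estimators from the Gaussian benchmark.

A different approach regularizes the estimating equation itself [12]. With optimal tuning it reaches the Gaussian benchmark to first order, even if $p/n\to1$ [13]. The spatial sign covariance matrix is another non-equivariant option [13], [14]. How the two ways of regularizing Tyler's estimator compare was asked in [1], and our results show that they differ at first order when $n-p$ is fixed.

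We borrow three ideas: the inverse Wishart prior, under which linear shrinkage is Bayes [15]; the integration by parts behind the van Trees inequality [16]; and the fixed-point analysis of Tyler's weights in [9]. The main new step is Lemma 4, which turns noise in the weights into an error that no choice of eigenvalues can repair.

Section II defines the problem and Section III gives the lower bound. Section IV treats specific estimators. Section V compares the formulas with the simulations of [1], and Section VI concludes. The longer proofs are in the Appendix.

## II. Eigenvalue rules and their regret

Write $k=n-p$ and $c=p/n$. For $p\times p$ matrices put
$$\tau(A)=\operatorname{tr}(A)/p,\quad A^\circ=A-\tau(A)I,\quad \langle A,B\rangle=\tau(A^\top B),\quad |A|^2=\langle A,A\rangle .$$
The spectral norm is $\|A\|$, and $[A,B]=AB-BA$.

The observations are $x_i=r_i\Sigma^{1/2}z_i/\|z_i\|$, where the $z_i$ are i.i.d. $\mathcal N(0,I)$ and the radii $r_i>0$ are i.i.d. and independent of them. They form the rows of $X$. We estimate the *shape matrix* $V=\Sigma/\tau(\Sigma)$. Its *sphericity* is $\gamma=|V|^2$, and we put $\delta=\gamma-1=|V^\circ|^2$.

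Throughout, $c_0\in(0,1)$, $\delta_0>0$ and $K\ge4(1+\delta_0)$ are fixed, and
$$p<n\le p/c_0,\qquad \Theta=\{\Sigma\succ0:\ \delta\le\delta_0,\ \|V\|\le K\}. \tag{2}$$

A measurable positive definite statistic $\hat\Sigma$, defined on samples in general position, is *affine equivariant* if $\hat\Sigma(XA^\top)$ is a positive multiple of $A\hat\Sigma(X)A^\top$ for every invertible $A$. An *eigenvalue rule* is a symmetric statistic $T(X)$ that commutes with some affine equivariant $\hat\Sigma(X)$. Let $\mathcal T$ be the class of these rules. Their eigenvalues may depend on the data in any way, for example through cross-validation. The class contains (1) for every fixed weight function whose M-estimator is well defined.

The benchmark is oracle linear shrinkage of the Gaussian SCM $S=n^{-1}\sum_i\Sigma^{1/2}z_iz_i^\top\Sigma^{1/2}$:
$$R_G(V)=\min_{a,b\in\mathbb R}\mathbb E|aS+bI-V|^2=\frac{\delta\,(p+\gamma)/n}{\delta+(p+\gamma)/n}.$$
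The formula follows from $\mathbb E|S-V|^2=(p+\gamma)/n$ when $\Sigma=V$. The *regret* of $T$ is
$$\operatorname{Reg}(T)=\mathbb E|T-V|^2-R_G(V).$$

## III. Lower bound for compound Gaussian samples

In this section $x_i=e^{t_i/2}\Sigma^{1/2}z_i$, with i.i.d. log-textures $t_i$ independent of the $z_i$. We call the texture law *regular* if $t_i$ has an absolutely continuous density $g$ with $\mathcal I=\int (g')^2/g<\infty$. The $t$-distribution with $\nu$ degrees of freedom has $\mathcal I=\nu/2$. Log-normal textures give every value $\mathcal I>0$.

**Theorem 1.** *Assume (2), fix a regular texture law, and let $\mathcal R=\inf_{T\in\mathcal T}\sup_{\Sigma\in\Theta}\operatorname{Reg}(T)$.*

*(a) There is $\kappa>0$ such that $\mathcal R\ge\kappa/(n-p)$ for all large $p$ and all $n$ in (2).*

*(b) If $n-p\to\infty$, then*
$$\mathcal R\ge(1-o(1))\Big(\frac{\delta_0}{\delta_0+c}\Big)^2\frac2{n-p}. \tag{3}$$

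The estimator may know the texture law. The proof is in Appendix D and rests on four lemmas.

Let $Y$ have rows $(\Sigma^{1/2}z_i)^\top$, and put $U=Y(Y^\top Y)^{-1/2}$ and $D=\operatorname{diag}(t_i)$. Denote the rows of $U$ by $u_i^\top$, and let $h_i=\|u_i\|^2$ and $v_i=u_i/\|u_i\|$. Thus $\sum_ih_iv_iv_i^\top=I$.

**Lemma 1.** *Every affine equivariant estimator satisfies $\hat\Sigma\propto S^{1/2}BS^{1/2}$, where $B\propto\hat\Sigma(e^{D/2}U)$ and $\tau(B)=1$. The matrix $B$ is independent of $S$. Its law does not depend on $\Sigma$ and is invariant under orthogonal conjugation.*

*Proof.* The law of $Y$ is invariant under left rotations. Hence $U$ is a uniform orthonormal frame independent of $(S,D)$. Apply equivariance to $X=e^{D/2}U(nS)^{1/2}$, and note that $UO$ has the law of $U$ for orthogonal $O$. ∎

We next show that $B$ cannot be too close to $I$. Let $f$ be a smooth map from positive definite to symmetric matrices with $f(aOBO^\top)=Of(B)O^\top$ for $a>0$ and orthogonal $O$. Define
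$$\partial_uf(B)=\frac{d}{ds}f\Big(B+\frac s2(uu^\top B+Buu^\top)\Big)\Big|_{s=0},\qquad \operatorname{div}f=\frac1p\sum_iv_i^\top\,\partial_{u_i}f(B)\,v_i .$$

**Lemma 2.** *Let $n>3$ and let the texture law be regular. If $f$ and $\partial_uf$, $\|u\|\le1$, are bounded, then*
$$\mathbb E\operatorname{div}f\le\sqrt{J\,\mathbb E|f(B)|^2},\qquad J=\frac{nk}{2(n-3)}+\frac{\mathcal I}{c}.$$

*Proof.* See Appendix A. ∎

A lower bound on $|B-I|$ would not be enough, since that distance could come from a few extreme eigenvalues which a nonlinear rule can suppress. We therefore use bounded functions of $B$. Let $a=a(B)$ be the unique number for which $C$ below is traceless, and for $0<\eta\le2$ put
$$C=\tanh\frac{\log B-aI}{2},\qquad F_\eta=\eta\tanh\frac{\log B-aI}{\eta}.$$
Comparing eigenvalues gives
$$B\propto(I+C)(I-C)^{-1},\quad\|C\|<1,\quad\|F_\eta\|\le\eta,\quad\langle2C,F_\eta\rangle\ge|F_\eta|^2. \tag{4}$$

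**Lemma 3.** *Let $n>3$, $p\ge2$, and fix a regular texture law. Then $\mathbb E|C|^2\ge1/(64J)$. If $k\to\infty$, then $\liminf k\,\mathbb E|F_\eta|^2\ge2$ for each fixed $\eta$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *Fix a regular texture law, and let $B$ come from any sequence of affine equivariant estimators with $p\to\infty$. Let $S\succ0$ be deterministic matrices of bounded norm whose spectral distributions converge to an atomless law $\mu$ of mean one. Put*
$$d^2(S)=\mathbb E\min\{|T-S|^2:\ T=T^\top,\ [T,S^{1/2}BS^{1/2}]=0\}.$$
*Then $\liminf k\,d^2(S)>0$. If $k\to\infty$, then $\liminf k\,d^2(S)\ge2$.*

*Proof.* See Appendix C. ∎

Lemma 4 needs no lower bound on the eigenvalues of $S$. This matters because the SCM is nearly singular when $p/n\to1$.

## IV. Important special cases

### A. Regularized Tyler's estimator

Let $\hat V$ be Tyler's estimator with trace $p$, and let $\sigma_i=x_i/\|x_i\|$. The Ell1 estimator of sphericity [1], [17] is the truncation $\hat\gamma$ to $[1,p]$ of
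$$\hat\gamma^*=\frac{p}{n(n-1)}\sum_{i\ne j}(\sigma_i^\top\sigma_j)^2 .$$
The tuning of [1] is
$$\hat\beta(\psi)=\frac{n(\hat\gamma-1)}{(n-1)(\hat\gamma-1)+\psi(1-1/p)(2\hat\gamma+p)}. \tag{5}$$
Their estimator RTyl-Ell1 is $T_{\rm Tyl}=I+\hat\beta(\psi_1)(\hat V-I)$ with $\psi_1=p/(p+2)$. Let $T_*$ be the same estimator with $\psi_1$ replaced by
$$\psi_*=1+\frac2p+\frac2{n-p},$$
so that $c\psi_*=c+2/k$. For comparison, let $T_{\rm sgn}=I+\hat\beta(\psi_1)(\hat\Lambda-I)$, where $\hat\Lambda=c\sum_i\sigma_i\sigma_i^\top$. Put
$$\beta_1=\frac{\delta}{\delta+c},\qquad\beta_2=\frac{\delta}{\delta+c+2/k}.$$

**Theorem 2.** *As $p\to\infty$, uniformly over $n$ and $\Sigma$ in (2) and over all radial laws,*
$$\operatorname{Reg}(T_{\rm Tyl})=\frac{2}{n-p}\big(\beta_1^2+o(1)\big),\qquad \operatorname{Reg}(T_*)=\frac2{n-p}\big(\beta_1\beta_2+o(1)\big),$$
*and $\operatorname{Reg}(T_{\rm sgn})\le O(1/p)$.*

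*Proof.* See Appendix F. ∎

Since $\beta_1$ increases with $\delta$, the two theorems give the main result.

**Corollary 1.** *Under (2), if $n-p\to\infty$, then (3) is an asymptotic equality and $T_{\rm Tyl}$ attains it. The same holds when the supremum also runs over all radial laws.*

### B. Sample size barely above the dimension

If $n-p=o(p)$, the worst-case regret of every eigenvalue rule is of larger order than the bound for $T_{\rm sgn}$. If $n-p$ is fixed, it does not tend to zero. For linear rules we can give the exact constant at each $\Sigma$, even when the coefficients are chosen with knowledge of $V$.

**Theorem 3.** *Fix $k\ge1$ and a regular texture law, and let $\psi=1+2/(k+2\mathcal I)$. As $p\to\infty$, uniformly over $\Sigma\in\Theta$ and affine equivariant $\hat\Sigma$,*
$$\mathbb E\min_{a,b}|a\hat\Sigma+bI-V|^2\ge\frac{\delta\psi}{\delta+\psi}-o(1).$$

*Proof.* See Appendix G. ∎

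**Corollary 2.** *Fix $k\ge1$. Among rules $a(X)\hat\Sigma+b(X)I$ with $\hat\Sigma$ affine equivariant, the minimax regret over $\Theta$ and all radial laws converges to*
$$\frac2k\cdot\frac{\delta_0^2}{(1+\delta_0)(1+\delta_0+2/k)} .$$
*The estimator $T_*$ attains this limit and $T_{\rm Tyl}$ does not.*

*Proof.* In Theorem 3 subtract $R_G=\delta/(1+\delta)+o(1)$, then let $\delta\to\delta_0$ and $\mathcal I\to0$. Compare with Theorem 2. ∎

For example, if $n=p+1$, the MSE of $T_{\rm Tyl}$ tends to $\delta/(1+\delta)+2\delta^2/(1+\delta)^2$. For $1<\gamma<2$ this exceeds $\delta$, the error of ignoring the data and reporting $I$.

## V. Comparison with reported simulations

Figure 5(a) of [1] reports $\mathbb E|T_{\rm Tyl}-V|^2/\gamma$ for an AR(1) shape with correlation $0.6$ and $p=40$, so that $\gamma\approx2.081$. The table compares those values with the formulas, all divided by $\gamma$. No new simulation was run.

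| $n$ | One-step proxy of [1] | $R_G$ | $R_G+2\beta_1^2/k$ | Reported in [1] |
|---|---|---|---|---|
| 60 | 0.198 | 0.204 | 0.223 | 0.222 |
| 120 | 0.122 | 0.127 | 0.134 | 0.134 |
| 280 | 0.0605 | 0.0634 | 0.0665 | 0.0664 |

The term $2\beta_1^2/k$ accounts for the observed excess already at this dimension.

## VI. Conclusions and perspectives

Under (2) with $n-p\to\infty$, linear shrinkage of Tyler's estimator has asymptotically minimax regret among all rules that keep the eigenvectors of an affine equivariant estimator. For fixed $n-p$, a vanishing regret requires different eigenvectors.

For fixed $n-p$ and nonlinear rules, we have determined the minimax regret only up to constant factors. We have not treated complex data or unknown location. The lower bounds also do not cover a weight function selected by a statistic that is not affine invariant, such as the adaptive degrees of freedom in the RMVT estimator of [1].

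## Appendix

We write $\xi=O_\prec(\zeta)$ if $\Pr(|\xi|>p^\epsilon\zeta)=O(p^{-q})$ for all $\epsilon,q>0$, uniformly in the parameters. We use three standard facts [18], [19], with Lipschitz constants taken in the Frobenius norm.

- An $L$-Lipschitz function of a standard Gaussian matrix is sub-Gaussian about its mean, with scale $L$.
- For a Haar matrix in $SO(m)$, or a uniform unit vector in $\mathbb R^m$, the scale is $O(L/\sqrt m)$.
- The singular values of an $m\times p$ standard Gaussian matrix, $m\ge p$, lie within $\sqrt p+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.

If a symmetric random matrix $A$ is invariant under orthogonal conjugation, then for $j\ne l$
$$\mathbb EA_{jl}^2=\frac{p\,\mathbb E|A^\circ|^2}{(p-1)(p+2)},\qquad \mathbb E(A^\circ_{jj})^2=2\Big(1-\frac1p\Big)\mathbb EA_{jl}^2. \tag{6}$$
By polarization, the bilinear version holds for jointly invariant pairs.

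### A. Proof of Lemma 2

Let $X_0$ be an orthonormal basis of the column space of $X$. Given $t$, this space has density $\det(e^{D})^{-p/2}\det(X_0^\top e^{-D}X_0)^{-n/2}$ relative to the uniform law [20]. The conditional density $\pi$ of $t$ given the space therefore satisfies
$$\partial_{t_i}\log\pi=\ell_i+\tfrac n2(h_i-c),\qquad\ell_i=g'(t_i)/g(t_i).$$

By equivariance, $e_i=v_i^\top f(B)v_i$ depends only on the column space and on $t$. Hold $X$ fixed and increase $t_i$ by $s$. This multiplies row $i$ of $U$ by $e^{-s/2}$. Orthonormality is restored by the right factor
$$R_s=\big(I-(1-e^{-s})u_iu_i^\top\big)^{-1/2}=I+\tfrac s2u_iu_i^\top+O(s^2).$$
Up to a rotation, which does not affect $e_i$, the vector $v_i$ is unchanged and $B$ becomes a multiple of $R_sBR_s$. Hence $\partial_{t_i}e_i=v_i^\top\partial_{u_i}f(B)v_i$.

Both $e_i$ and its derivative are bounded, and $\partial_{t_i}\pi$ is integrable. Integrating by parts and summing over $i$ gives
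$$\mathbb E\operatorname{div}f=\mathbb E\langle f(B),\Gamma\rangle,\qquad\Gamma=\frac n2G-\sum_i\ell_iv_iv_i^\top,\qquad G=c\sum_iv_iv_i^\top-I .$$
The $\ell_i$ are i.i.d., centered and independent of $U$, so $\mathbb E|\Gamma|^2=\frac{n^2}4\mathbb E|G|^2+\mathcal I/c$.

It remains to bound $\mathbb E|G|^2$. Write $UU^\top=ww^\top+P'$, where $w=(\sqrt{h_1},\sqrt{1-h_1}\,\omega)$ is its normalized first column and $\omega=(\omega_2,\dots,\omega_n)$ is a unit vector. Then $P'$ is a projector of rank $p-1$ on the last $n-1$ coordinates, orthogonal to $\omega$. Given $h_1$, the pair $(\omega,P')$ is rotation invariant. Thus
$$(v_1^\top v_2)^2=\frac{(1-h_1)b}{1-h_1b},\qquad b=\frac{\omega_2^2}{\omega_2^2+P'_{22}},$$
with independent $h_1\sim\mathrm{Beta}(\frac p2,\frac k2)$ and $b\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$. Expanding the geometric series and inserting the beta moments gives
$$\mathbb E(v_1^\top v_2)^2=\sum_{j\ge0}\frac{k}{p+2j}\,\mathbb E\theta^{j+1}\le\frac kp\,\mathbb E\frac\theta{1-\theta}=\frac{k}{p(n-3)},$$
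where $\theta\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$. Therefore
$$p\,\mathbb E|G|^2=c^2n+c^2n(n-1)\mathbb E(v_1^\top v_2)^2-p\le\frac{2ck}{n-3}.$$
So $\mathbb E|\Gamma|^2\le J$, and the Cauchy–Schwarz inequality completes the proof. ∎

### B. Proof of Lemma 3

Let $\lambda_j$ be the eigenvalues of $B$. Put $\phi_j=\eta\tanh((\log\lambda_j-a)/\eta)$ and $W=I-F_\eta^2/\eta^2$, with eigenvalues $W_j\in(0,1]$.

First hold $a$ fixed. In the eigenbasis of $B$, the divided-difference formula for the derivative of a matrix function gives
$$v_i^\top\partial_{u_i}F_\eta\,v_i=h_i\sum_{j,l}\frac{\phi_j-\phi_l}{\lambda_j-\lambda_l}\cdot\frac{\lambda_j+\lambda_l}2\,v_{ij}^2v_{il}^2 .$$
The kernel is bounded, because $\phi_j$ is a bounded Lipschitz function of $\log\lambda_j$. It is at least $W_jW_l$, because the arithmetic mean dominates the logarithmic mean and
$$\frac{\tanh x-\tanh y}{x-y}\ge\operatorname{sech}x\operatorname{sech}y\ge\operatorname{sech}^2x\operatorname{sech}^2y .$$
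By Jensen's inequality with weights $h_i/p$, these terms contribute at least $\tau(W)^2$ to $\operatorname{div}F_\eta$.

Differentiating $\operatorname{tr}C=0$ gives $\partial_{u_i}a=u_i^\top(I-C^2)u_i/\operatorname{tr}(I-C^2)$. These numbers are nonnegative and sum to one. The variation of $a$ thus contributes $-p^{-1}\sum_i(\partial_{u_i}a)\,v_i^\top Wv_i\ge-1/p$.

With $y=\mathbb E|F_\eta|^2$, Lemma 2 now yields
$$\sqrt{Jy}\ge1-1/p-2y/\eta^2 .$$
For $\eta=2$, either $y\ge1/2$ or $\sqrt{Jy}\ge1/4$. Since $F_2=2C$ and $J\ge1/2$, the first claim follows. If $k\to\infty$, then $J\sim k/2$, and whenever $y\le2/k$ the right side is $1-o(1)$. This gives the second claim. ∎

### C. Proof of Lemma 4

Take $S=\operatorname{diag}(s_j)$ with $\|S\|\le m$. Let $T$ be the minimizer and $\Xi=T-S$, so that $|\Xi|\le m$ and $d^2=\mathbb E|\Xi|^2$.

*Step 1: an identity.* The commutation relation says that $S^{-1/2}TS^{1/2}B$ is symmetric. By (4), so is
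$$(I-C)(S+S^{-1/2}\Xi S^{1/2})(I+C).$$
Let $\operatorname{skew}A=(A-A^\top)/2$, and note that $\operatorname{skew}\{(I-C)S(I+C)\}=[S,C]$. For every matrix $Q$ we obtain
$$Q^\top[S,C]Q=-\operatorname{skew}(A_1^\top\Xi A_2), \tag{7}$$
where $A_1=S^{-1/2}(I-C)Q$ and $A_2=S^{1/2}(I+C)Q$.

*Step 2: removing the small eigenvalues.* Let $\Pi$ project on the coordinates with $s_j\le\epsilon$, and let $\Pi'=I-\Pi$. Then $\tau(\Pi)\to\mu[0,\epsilon]$, which is small for small $\epsilon$.

For a fixed unit vector $u$, concentration on the sphere gives $\Pr(|u^\top Cu|>1/4)\le2e^{-\kappa_0p}$ with an absolute constant $\kappa_0>0$. Take a $1/4$-net of the unit sphere in the range of $\Pi$, of size at most $9^{p\tau(\Pi)}$. For small $\epsilon$, a union bound shows that $\|\Pi C\Pi\|\le1/2$ outside an event of exponentially small probability. That event contributes $o(1/k)$ to (9) and to the expectation of (10), whose terms are bounded.

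On the good event take
$$Q=\Pi'+Q_1,\qquad Q_1=(I-\Pi C\Pi)^{-1}\Pi C\Pi' .$$
Then $Q_1=\Pi Q_1$, $\|Q_1\|\le2$, $|Q_1|\le2|C|$ and $\Pi(I-C)Q=0$. The last relation gives $A_1=S^{-1/2}\Pi'(I-C)Q$. Consequently
$$\begin{aligned}\|A_1\|&\le6\epsilon^{-1/2},&|A_1-S^{-1/2}\Pi'|&\le3\epsilon^{-1/2}|C|,\\ \|A_2\|&\le6m^{1/2},&|A_2-S^{1/2}\Pi'|&\le5m^{1/2}|C|.\end{aligned} \tag{8}$$

*Step 3: the order of the bound.* Since $Q-I=\Pi(Q-I)$ has norm at most 3,
$$\big|Q^\top[S,C]Q-[S,C]\big|\le12\,\big|\Pi[S,C]\big|\le24m\,|\Pi C| .$$
With (7) and (8), this gives
$$|[S,C]|\le24m\,|\Pi C|+36\sqrt{m/\epsilon}\,|\Xi|.$$
By invariance, $\mathbb E|\Pi C|^2=\tau(\Pi)\,\mathbb E|C|^2$. By (6), $\mathbb E|[S,C]|^2\ge|S^\circ|^2\,\mathbb E|C|^2$. Moreover $|S^\circ|^2$ tends to the variance of $\mu$, which is positive. Choose $\epsilon$ so that eventually $24m\sqrt{\tau(\Pi)}\le|S^\circ|/2$. Minkowski's inequality then gives
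$$\mathbb E|C|^2\le\kappa_1d^2+o(1/k), \tag{9}$$
with $\kappa_1$ depending only on $\mu$ and $m$. Since $J=O(k)$, Lemma 3 proves the first claim.

*Step 4: the constant.* Now take any sufficiently small $\epsilon$, write $F=F_\eta$, and define
$$\chi_{jl}=\frac{(s_j-s_l)^2\,\mathbf 1\{s_j,s_l>\epsilon\}}{(s_j-s_l)^2+\epsilon^2},\qquad H_{jl}=\frac{2s_js_l\chi_{jl}}{s_j-s_l}F_{jl},\qquad\tilde F_{jl}=\sqrt{s_js_l}\,\chi_{jl}F_{jl},$$
with $H_{jl}=0$ if $s_j=s_l$. Then $H=\Pi'H\Pi'$ is antisymmetric.

Entrywise multiplication by $\sin(r(s_j-s_l))$ does not increase the spectral norm, being a difference of two unitary conjugations divided by $2\mathrm i$. Since $x/(x^2+\epsilon^2)=\int_0^\infty e^{-\epsilon r}\sin(rx)\,dr$, we get $\|H\|\le2m^2\eta/\epsilon$.

Take the inner product of (7) with $H$, and replace $Q,A_1,A_2$ by $\Pi',S^{-1/2}\Pi',S^{1/2}\Pi'$. By (8) and $|\langle AA',H\rangle|\le|A||A'|\|H\|$, the error is $O_\epsilon\big(\eta(|C|^2+|\Xi|^2)\big)$, with a constant independent of $\eta$. Antisymmetry of $H$ gives $\langle S^{-1/2}\Xi S^{1/2},H\rangle=-\langle\Xi,\tilde F\rangle$. Hence
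$$\frac1p\sum_{j,l}s_js_l\chi_{jl}\,2C_{jl}F_{jl}=\langle\Xi,\tilde F\rangle+O_\epsilon\big(\eta(|C|^2+|\Xi|^2)\big). \tag{10}$$

Put $\vartheta=\sum_{j,l}s_js_l\chi_{jl}/((p-1)(p+2))$. By (6) and (4), the left side of (10) has mean at least $\vartheta\,\mathbb E|F|^2$, while $\mathbb E|\tilde F|^2\le\vartheta\,\mathbb E|F|^2$. Using $2\langle\Xi,\tilde F\rangle\le|\Xi|^2+|\tilde F|^2$ and (9), we find
$$\vartheta\,\mathbb E|F|^2\le(1+O_\epsilon(\eta))\,d^2+o(1/k).$$
Multiply by $k\to\infty$, apply Lemma 3, and then let $\eta\to0$. This gives $\liminf kd^2\ge2\lim_p\vartheta$. Since $\mu$ is atomless with mean one, $\lim_p\vartheta\to1$ as $\epsilon\to0$. ∎

### D. Proof of Theorem 1

It suffices to treat an arbitrary sequence of rules with $p\to\infty$ along which $c$ converges. Clipping the eigenvalues of $T$ to $[0,K]$ preserves commutation and cannot increase the loss on $\Theta$. We may therefore assume $\|T\|\le K$.

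*The prior.* Fix $\delta_1\in(0,\delta_0)$, let $\nu=\lceil p(1+1/\delta_1)\rceil$, and draw $\Sigma=(\nu-p-1)(Z_0^\top Z_0)^{-1}$ with $Z_0$ a $\nu\times p$ standard Gaussian matrix. For any fixed $\epsilon>0$, the singular value bound gives
$$\|\Sigma\|\le\big(\sqrt{1+\delta_1}+\sqrt{\delta_1}\big)^2+\epsilon$$
outside an event of exponentially small probability. For small $\epsilon$ the right side is less than $K$.

On this event, $\tau(\Sigma)$ and $\tau(\Sigma^2)$ agree with $O(1/p)$-Lipschitz functions of $Z_0$. Their Marchenko–Pastur limits are $1$ and $1+\delta_1$. Hence $\Pr(\Sigma\notin\Theta)$ is exponentially small. Each diagonal entry of $\Sigma$ is distributed as $(\nu-p-1)/\chi^2_{\nu-p+1}$, so $\tau(\Sigma)$ has mean one and bounded moments. Since $\gamma\le p$, it follows that
$$\mathbb E|\Sigma-V|^2=\mathbb E\big[(\tau(\Sigma)-1)^2\gamma\big]=O(p^{-2}).$$

*The average regret.* By conjugacy,
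$$T_0:=\mathbb E[\Sigma\mid Y,t]=bS+(1-b)I,\qquad b=\frac n{n+\nu-p-1}=\frac{\delta_1}{\delta_1+c}+o(1).$$
The rule $T_0$ is one of the competitors in the definition of $R_G$. Averaging over the prior therefore gives
$$\begin{aligned}\mathbb E\operatorname{Reg}(T)&\ge\mathbb E|T-V|^2-\mathbb E|T_0-V|^2\\&=\mathbb E|T-T_0|^2+2\,\mathbb E\langle T-T_0,\Sigma-V\rangle\\&\ge(1-p^{-1/2})\,\mathbb E|T-T_0|^2-O(p^{-3/2}).\end{aligned}$$
The matrix $(T-(1-b)I)/b$ commutes with $\hat\Sigma$. By Lemma 1, $\mathbb E|T-T_0|^2\ge b^2\,\mathbb E\,d^2(S)$.

Under the prior, $S$ is similar to a scaled $F$-matrix. Almost surely its norm stays bounded, and its spectral distribution converges to a law of mean one. That law has a density because $\lim c\le1$ [21, Thm. 4.10]. Lemma 4 and Fatou's lemma show that $\liminf k\,\mathbb E\,d^2(S)$ is positive, and at least 2 if $k\to\infty$.

The regret is always at most $2K^2+2p$, so the event $\Sigma\notin\Theta$ contributes at most $o(1/k)$ to the average. Also $p^{-3/2}=o(1/k)$. This proves (a). Letting $\delta_1\uparrow\delta_0$ proves (b). ∎

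### E. Two auxiliary lemmas

Put $\Delta=|B-I|^2\le p-1$ and $N=S^{1/2}(B-I)S^{1/2}$, so that $\hat\Sigma\propto S+N$.

**Lemma 5.** *For compound Gaussian data with $\Sigma=V\in\Theta$, and any affine equivariant estimator,*
$$\tau(S)-1,\quad\langle S^\circ,V^\circ\rangle-\delta,\quad|S^\circ|^2-\delta-c\quad\text{are }O_\prec(1/p),$$
$$\tau(N),\quad\langle N,S\rangle,\quad\langle N,V\rangle\quad\text{are }O_\prec(\sqrt\Delta/p),$$
*and $|N^\circ|^2=\Delta(1+O_\prec(p^{-1/2}))$.*

*Proof.* Let $Z$ have rows $z_i^\top$. The means of $\tau(S)$, $\langle S,V\rangle$ and $|S|^2$ are $1$, $\gamma$ and $\gamma+(p+\gamma)/n$. These functions are $O(1/p)$-Lipschitz on the convex set $\{\|Z\|\le3\sqrt n\}$, whose complement has exponentially small probability. This gives the first line.

Now condition on such a $Z^\top Z$ and on the spectrum of $B$, so that the eigenbasis of $B$ is Haar. The three linear functionals of $N$ have mean zero and are $O(\sqrt{\Delta/p})$-Lipschitz in that basis. The function $|N|^2$ is $O(\Delta)$-Lipschitz and, by (6), has mean $\Delta(\tau(S)^2+O(1/p))$. Concentration on $SO(p)$ completes the proof. ∎

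**Lemma 6.** *For Tyler's estimator, $\Delta=\frac2k(1+O_\prec(n^{-1/12}))$, uniformly over $n$ in (2).*

*Proof.* Tyler's estimator is almost surely unique up to scale [3]. Its equation says that $B\propto\sum_iw_iu_iu_i^\top$, where the rows $\sqrt{w_i}\,u_i^\top$ have equal leverages (diagonal entries of the projector on the column space). Put $\xi=w-\mathbf 1$ and $A=U^\top\operatorname{diag}(\xi)U$. Then
$$\Delta=\frac{|A|^2-\tau(A)^2}{(1+\tau(A))^2}. \tag{11}$$

*Case $k\le n^{1/3}$.* We use Gale duality. The orthogonal complement of the column space of $U$ can be realized as the column space of an $n\times k$ standard Gaussian matrix, with rows $g_i^\top$. The matrices with rows $\sqrt{w_i}\,u_i^\top$ and $g_i^\top/\sqrt{w_i}$ have orthogonally complementary column spaces, so their $i$th leverages sum to one. We may thus take $w_i=g_i^\top\tilde V^{-1}g_i/k$, where $\tilde V$ is Tyler's estimator of the $g_i$ with trace $k$.

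By [11, Thm. 1.1], if $\varepsilon$ is below an absolute constant and $n\gtrsim k/\varepsilon^2$, then $\|\tilde V^{-1}-I\|\le\varepsilon$ with probability $1-\exp(-\Omega(\varepsilon^2n))$. Taking $\varepsilon=n^{-1/4}$ gives
$$\xi_i=\|g_i\|^2/k-1+O_\prec(n^{-1/4}).$$
By independence of the $g_i$, we get $\|\xi\|_\infty=O_\prec(k^{-1/2})$ and
$$\frac1n\sum_i\xi_i=O_\prec(n^{-1/4}),\qquad\frac1n\sum_i\xi_i^2=\frac2k\big(1+O_\prec(n^{-1/12})\big).$$
Compression to codimension $k$ changes the trace of $\operatorname{diag}(\xi)$ by at most $k\|\xi\|_\infty$, and its squared Frobenius norm by at most $2k\|\xi\|_\infty^2$. Now apply (11).

*Case $k>n^{1/3}$.* Let $P=UU^\top$, $\rho=c(1-c)$ and $\Pi_1=\mathbf 1\mathbf 1^\top/n$. Define a stochastic matrix by $M_{ii}=0$ and $M_{ij}=P_{ij}^2/(h_i(1-h_i))$.

Let $P_0$ be the principal block of $P$ on two indices $i\ne l$. Beta tail bounds and polarization give
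$$P_0=c\,(I+O_\prec(k^{-1/2})),\qquad I-P_0=(1-c)(I+O_\prec(k^{-1/2})).$$
Given $P_0$, the $(n-2)\times2$ matrix $(P_{ji},P_{jl})_{j\ne i,l}$ is invariant under left rotations and has Gram matrix $P_0(I-P_0)$. It can thus be written as $\sqrt{\rho/n}\,Z_1(I+O_\prec(k^{-1/2}))$ with $Z_1$ standard Gaussian. So the off-diagonal entries of $M^2$ and $MM^\top$ are $n^{-1}(1+O_\prec(k^{-1/2}))$, and their diagonal entries are $O_\prec(1/n)$. Since $(M-\Pi_1)(M-\Pi_1)^\top=MM^\top-\Pi_1$,
$$\|M^2-\Pi_1\|_{\infty\to\infty}=O_\prec(k^{-1/2}),\qquad\|M-\Pi_1\|=O_\prec(k^{-1/4}). \tag{12}$$

Write $w_j=e^{y_j}$, $q_i=u_i^\top(\sum_{j\ne i}w_ju_ju_j^\top)^{-1}u_i$ and $\Psi_i(y)=-\log q_i$. The leverages are $w_iq_i/(1+w_iq_i)$, so they are equal if $y=(I-\Pi_1)\Psi(y)$.

The number $q_i$ is the minimum of $\sum_{j\ne i}a_j^2/w_j$ subject to $\sum_{j\ne i}a_ju_j=u_i$, and $a_j=P_{ij}/(1-h_i)$ is feasible. By Cauchy–Schwarz, also $q_i\ge h_i^2/\sum_{j\ne i}w_jP_{ij}^2$. Both bounds are equalities at $y=0$. Hence
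$$-\log\sum_jM_{ij}e^{-y_j}\le\Psi_i(y)-\Psi_i(0)\le\log\sum_jM_{ij}e^{y_j}.$$
By Hoeffding's lemma, $\Psi(y)=\Psi(0)+My+r(y)$ with $\|r(y)\|_\infty\le\|y\|_\infty^2/2$.

Put $M_0=(I-\Pi_1)M$ and $\zeta=(I-\Pi_1)\Psi(0)$. Since $\Psi_i(0)=\log((1-h_i)/h_i)$,
$$\zeta_i=-(h_i-c)/\rho+O_\prec(1/k)=O_\prec(k^{-1/2}).$$
We have $M_0^2=(I-\Pi_1)(M^2-\Pi_1)$, so (12) gives $\|(I-M_0)^{-1}\|_{\infty\to\infty}\le4$ outside a negligible event. The map
$$y\mapsto(I-M_0)^{-1}\big(\zeta+(I-\Pi_1)r(y)\big)$$
then preserves the cube $\|y\|_\infty\le8\|\zeta\|_\infty$. Brouwer's theorem gives a fixed point, which yields Tyler's weights. It satisfies $\sum_iy_i=0$ and $y=\zeta+M_0y+O_\prec(1/k)$. As $\xi_i=y_i+O_\prec(1/k)$, (12) shows that $\xi-\zeta$ and $M\xi$ have root mean square $O_\prec(k^{-3/4})$.

Next, let $L$ be the Euclidean norm of $(\sqrt{1-h_i}-\sqrt{1-c})_i$. Then
$$\sum_i(h_i-c)^2=4(1-c)L^2\big(1+O_\prec(k^{-1/2})\big),$$
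and the left side has mean $2n\rho/(n+2)$. The function $L$ is 1-Lipschitz in a Haar frame of the kernel of $P$, so it fluctuates by $O_\prec(n^{-1/2})$. Hence $L^2=c/2+O_\prec(k^{-1/2})$, and $\zeta$ has mean square $\frac2{ck}(1+O_\prec(k^{-1/2}))$.

Finally, $\tau(A)=p^{-1}\sum_ih_i\xi_i=O_\prec(1/k)$, and
$$|A|^2=\frac1p\sum_ih_i^2\xi_i^2+\frac1p\sum_ih_i(1-h_i)\xi_i(M\xi)_i=\frac2k\big(1+O_\prec(k^{-1/4})\big).$$
Now apply (11). ∎

### F. Proof of Theorem 2

All three estimators depend only on the $\sigma_i$. We may therefore take Gaussian data with $\Sigma=V$ diagonal.

*The tuning.* Let $q=z^\top Vz/p$ with $z\sim\mathcal N(0,I)$. At least $p/(2K)$ eigenvalues of $V$ are at least $1/2$, so each fixed negative moment of $q$ is bounded for large $p$. The identity $1/q=1-(q-1)+(q-1)^2/q$ gives $\mathbb E[z_j^2/q]=1+O(1/p)$. Hence $\Lambda=\mathbb E\hat\Lambda$ satisfies $\|\Lambda-V\|=O(1/p)$.

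The U-statistic $\hat\gamma^*$ has mean $|\Lambda|^2=\gamma+O(1/p)$. Its kernel has bounded variance, and its conditional mean $\sigma_1^\top\Lambda\sigma_1$ has variance $O(1/p)$. So $\mathbb E(\hat\gamma^*-\gamma)^2=O(p^{-2})$. For large $p$, (5) lies in $[0,1]$ and is uniformly Lipschitz in $\hat\gamma$. Therefore
$$\mathbb E(\hat\beta-\beta)^2=O(p^{-2}), \tag{13}$$
with $\beta=\beta_1$ for $\psi_1$ and $\beta=\beta_2$ for $\psi_*$.

*The Tyler rules.* Each equals $I+\alpha(S^\circ+N^\circ)$, where $\alpha=\hat\beta/\tau(S+N)=\hat\beta+O_\prec(1/p)$. Let $L_0=\min_a|aS^\circ-V^\circ|^2$. By Lemma 5, the minimizer is $\alpha_0=\beta_1+O_\prec(1/p)$. The same lemma shows that the loss of the rule defining $R_G$ is $L_0+O_\prec(p^{-2})$, so $\mathbb EL_0=R_G+o(1/k)$.

By Lemmas 5 and 6, the loss of the Tyler rule is
$$L_0+(\alpha-\alpha_0)^2|S^\circ|^2+\frac{2\alpha^2}k+O_\prec\big(n^{-1/12}/k\big).$$
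The loss is always $O(p)$, so the exceptional events are negligible. Using (13) and $|\beta-\beta_1|=O(1/k)$, we get
$$\operatorname{Reg}=(\beta-\beta_1)^2(\delta+c)+2\beta^2/k+o(1/k).$$
Substituting $\beta_1$ and $\beta_2$ gives the two formulas.

*The sign rule.* We have $\mathbb E|\hat\Lambda-\Lambda|^2\le c$. So $I+\beta_1(\hat\Lambda-I)$ has MSE at most
$$\beta_1^2c+(1-\beta_1)^2\delta+O(1/p)=R_G+O(1/p).$$
Also $|\hat\Lambda-I|^2\le1+\hat\gamma^*$. By (13) and the bound on $\hat\gamma^*$, we get $\mathbb E[(\hat\beta-\beta_1)^2|\hat\Lambda-I|^2]=O(p^{-2})$. Replacing $\beta_1$ by $\hat\beta$ thus changes the root MSE by $O(1/p)$. ∎

### G. Proof of Theorem 3

The left side does not depend on the scale of $\Sigma$, so take $\Sigma=V$. Put $a_0=\delta+c$ and $\varphi=1/(a_0+\Delta)$. By Lemma 5,
$$\min_{a,b}|a\hat\Sigma+bI-V|^2=\delta-\frac{\langle S^\circ+N^\circ,V^\circ\rangle^2}{|S^\circ+N^\circ|^2}=\delta-\delta^2\varphi+O_\prec(p^{-1/2}). \tag{14}$$

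Apply Lemma 2 to $f=\varphi\cdot(B/\tau(B)-I)$. With $b_i=v_i^\top Bv_i$, differentiation gives
$$\operatorname{div}\frac B{\tau(B)}=1-\frac1{p^2}\sum_ih_ib_i^2\ge1-\frac{1+\Delta}p,\qquad\partial_{u_i}\Delta=\frac2pu_i^\top\big(B^2-(1+\Delta)B\big)u_i .$$
Hence $\sum_i|\partial_{u_i}\Delta|\le4(1+\Delta)$. Since $|b_i-1|\le\sqrt{p\Delta}$, the product rule yields
$$\operatorname{div}f\ge\varphi-\frac{\varphi(1+\Delta)}p-\frac{4\varphi^2(1+\Delta)\sqrt\Delta}{\sqrt p}=\varphi-O(p^{-1/2}).$$

Let $\bar\varphi=\mathbb E\varphi$. Then $\mathbb E|f|^2=\mathbb E[\varphi-a_0\varphi^2]\le\bar\varphi(1-a_0\bar\varphi)$, and Lemma 2 gives
$$\bar\varphi-O(p^{-1/2})\le\sqrt{J\bar\varphi(1-a_0\bar\varphi)}.$$
It follows that $\bar\varphi\le1/(a_0+1/J)+o(1)$. For fixed $k$ we have $c+1/J\to\psi$. Taking expectations in (14), whose terms are bounded, completes the proof. ∎
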